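# The Cost of Matching Residual Sensitivity for Differentially Private Multi-Way Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual sensitivity releases the size of a join under differential privacy with noise within a constant factor of the smooth sensitivity. It relies on residual queries, which can be polynomially more expensive than the count itself. Could another mechanism, perhaps a biased one that never computes a sensitivity, be as accurate and cheaper?

We study this question for connected self-join-free joins whose relations are all private, with a constant privacy budget and at most $N$ tuples. Each query has an integer $\kappa$, its *hub degree*. Consider any mechanism that reads the data through SQL operators and compares attribute values only for equality. For $\kappa\ge2$ and any fixed $\eta>0$, we prove unconditionally that if its tables have at most $N^{\kappa-\eta}$ rows, then on some instance its root-mean-square error is $\Omega(\log N)$ times the residual sensitivity. For error at constant confidence, the factor is $\Omega(\log\log N)$.

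For every $\beta$-acyclic join, both factors and the exponent are tight: linear-size tables achieve the two factors, and tables of size $O(N^\kappa)$ achieve a constant. For unrestricted algorithms, no fixed polynomial running time achieves a root-mean-square factor $o(\log N)$ on all acyclic joins, unless cliques of every constant size can be detected in one fixed randomized polynomial time.

**KEYWORDS.** Differential privacy, join, lower bound, SQL

## 1 INTRODUCTION

A social network wants to publish the number of ways in which a product can reach a user through someone that the user follows:

```
SELECT count(*)
FROM Follows F, Member M, Advertises A, Sells S
WHERE F.followee = M.person AND M.club = A.club
  AND A.company = S.company
```

All four relations are many-to-many, and all are sensitive. The join is acyclic, so without privacy the count takes linear time [30].

Under *differential privacy (DP)*, the count can be released with the residual sensitivity of Dong and Yi [8]. Along the way, their mechanism finds the largest number of clubs that link one person to one company. The natural plan for this subquery builds a table with a row for each linked (person, company) pair, which can have quadratic size. For acyclic joins of $n$ relations, such tables can have on the order of $N^{\lfloor n/2\rfloor}$ rows.

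Dong and Yi judge a mechanism by its utility, its efficiency, and how easily it runs on a relational engine. We ask how far the efficiency of their mechanism can be improved while its utility is kept. Showing that residual queries are hard does not answer this, because a mechanism only has to output a noisy count. Here the noise level is an internal quantity, and a competing mechanism need not compute it.

### 1.1 Previous Work

*Sensitivity-based mechanisms.* Noise may be calibrated to any smooth upper bound on the local sensitivity. The least such bound is the smooth sensitivity [24]. Elastic sensitivity [18] takes linear time but can be polynomially larger. Residual sensitivity is larger by only a constant factor [8], and the resulting mechanism is neighborhood optimal [9]. Its running time is polynomial, with an exponent that depends on the query even when the query is acyclic.

*Truncation and inverse sensitivity.* A second family of mechanisms accepts some bias and solves linear programs over the join results [5, 7, 14, 20]. The best of them have error within a logarithmic factor of the largest contribution of one individual, or within a doubly logarithmic factor at constant confidence [7]. They compute no residual sensitivity, so any lower bound for our question must handle mechanisms of this kind.

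*Hardness of sensitivities.* Local sensitivity is NP-hard when the query is part of the input [27]. Lin's theorem on bicliques [22] shows that maximum set intersection, which is a residual query, is W[1]-hard to approximate. These results concern particular statistics. We know of no earlier lower bound on the cost of all mechanisms that match the accuracy of residual sensitivity.

### 1.2 Our Results: A Threshold at the Hub Degree

Throughout, the join is connected and has no self-joins, every relation is private, and $\varepsilon$ is a constant. The *error ratio* of a mechanism is its error divided by the residual sensitivity, maximized over instances with at most $N$ tuples.

A mechanism is *relational* if it reaches the data through joins, aggregations and unions, comparing attribute values only for equality. It may issue any number of adaptive queries and use arbitrary numeric functions. We charge it only for its largest table.

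The *hub degree* $\kappa(q)$ is read off the query (Definition 5.1). It equals 2 in the example above, and it can reach $\lfloor n/2\rfloor$ on acyclic joins.

1. **Lower bound (Theorem 5.5).** Let $\kappa\ge2$. A private relational mechanism with tables of at most $N^{\kappa-\eta}$ rows has root-mean-square (RMS) error ratio $\Omega(\log N)$, and ratio $\Omega(\log\log N)$ at confidence $2/3$. If it is pure DP and unbiased, its RMS ratio is $N^{\Omega(1)}$. No complexity assumption is used.

2. **Tightness (Theorems 6.1 and 6.4).** On $\beta$-acyclic joins, residual sensitivity needs only tables of size $O(N^\kappa)$. On all acyclic joins, linear-size tables suffice for the ratios $O(\log N)$ and $O(\log\log N)$.

3. **Unrestricted algorithms (Theorem 5.6).** Suppose $\ell\ge3$ and $\kappa\ge\binom{\ell}{2}$. Any private mechanism with running time $O(N^C)$ and RMS ratio $o(\log N)$ yields a randomized algorithm that detects $\ell$-cliques in $V$-vertex graphs in time $O(V^{2C+2})$.

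For relational mechanisms on a $\beta$-acyclic join, this determines the best ratio at every polynomial table size:

| Largest table | RMS ratio | Ratio at confidence $2/3$ |
|---|---|---|
| $O(N^a)$, $1\le a<\kappa$ | $\Theta(\log N)$ | $\Theta(\log\log N)$ |
| $O(N^a)$, $a\ge\kappa$ | $O(1)$ | $O(1)$ |

Thus raising the exponent gains only a constant factor until it is large enough to compute residual sensitivity.

The proof starts from one observation. If a residual query has a large answer, a few inserted tuples make the count large. An accurate mechanism must report this, so privacy forces it to report a large count occasionally *before* the insertions. If all residual queries have small answers, it can almost never afford to do so. Its output distribution therefore separates the two cases. We then construct instances of both kinds that small tables cannot separate.

Section 2 credits the techniques we use, and Section 3 sets up the model. Section 4 proves the observation above. Sections 5 and 6 give the lower and upper bounds.

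## 2 RELATED WORK

Recent work reduces the cost of private joins by sampling the join results [25], or relaxes residual sensitivity for oblivious execution [29]. Resource lower bounds under DP are known for many counting queries [28], sublinear time [3], streaming space [13], and black-box functions [23].

Our $\log\log N$ bound uses a packing argument [15]. Dong and Yi [10] use packing to prove an information-theoretic $\log\log$ lower bound against a smaller, deletion-based benchmark. No such bound holds against residual sensitivity, since ratio $O(1)$ is attainable. The loss we prove is caused by the limit on computation.

The hard instances are twisted linear systems in the tradition of Cai, Fürer and Immerman [4], and we handle aggregation by bijections, as in [16]. Forcing an object to be large through its symmetries is the method of symmetric circuit lower bounds [6]. Leinders and Van den Bussche [21] proved that set joins need quadratic intermediate results in the relational algebra without aggregation. Turning equations into set intersections by polynomial fingerprints follows [2, 19].

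The hub degree adapts the quantified star size of Durand and Mengel [11] to residual queries, and Theorem 6.1 follows their decomposition. The mechanisms in Theorem 6.4 are versions of the shifted inverse mechanism [14] and of truncation with a privately chosen threshold [7]. To run them on small tables, we combine exponential smoothing [31] with greedy replacement steps [26].

## 3 PRELIMINARIES

### 3.1 Multi-way Joins

Let $q=R_1(\mathbf x_1)\bowtie\cdots\bowtie R_n(\mathbf x_n)$, with distinct relation names. We assume that $q$ is *connected*: its atoms cannot be split into two groups with no common attribute. An instance $\mathbf I$ gives each relation a finite set of tuples over an infinite domain, and $|\mathbf I|$ is the total number of tuples.

A query is *acyclic* if its atoms can be arranged in a *join tree*, where the atoms containing any one attribute form a subtree. It is *$\beta$-acyclic* if every subset of its atoms is acyclic. Tree-shaped graph patterns are examples.

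A mechanism is given a public bound $N$, and needs to be private and accurate only on instances with $|\mathbf I|\le N$. This convention strengthens the lower bounds. Hidden constants may depend on $q$, $\varepsilon$ and $\eta$. The notation $\tilde O$ hides factors polylogarithmic in $N$.

### 3.2 Differential Privacy

Two instances are *neighbors* if they differ by inserting, deleting or changing one tuple. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf I)\in O]\le e^\varepsilon\Pr[\mathcal M(\mathbf I')\in O]+\delta$ for all neighbors and all events $O$. When $\delta=0$ it is $\varepsilon$-DP, or *pure*. If $\mathbf I'$ results from at most $d$ insertions into $\mathbf I$, iterating the definition gives

$$\Pr[\mathcal M(\mathbf I)\in O]\ \ge\ e^{-\varepsilon d}\Pr[\mathcal M(\mathbf I')\in O]-d\delta. \tag{1}$$

### 3.3 Residual Sensitivity

We use the notation of [8]. For $E\subseteq[n]$, the *residual query* $q_E$ joins the atoms in $E$. Its *boundary* $\partial q_E$ consists of the attributes that occur both inside and outside $E$. Let $T_E(\mathbf I)$ be the largest number of results of $q_E(\mathbf I)$ that agree on the boundary, with $T_\emptyset=1$. The residual sensitivity is

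$$RS(\mathbf I)=\max_{\mathbf s\in\mathbb N^n}\ \max_{i\in[n]}\ e^{-\varepsilon\|\mathbf s\|_1/10}\sum_{F\subseteq[n]-\{i\}}T_{[n]-\{i\}-F}(\mathbf I)\prod_{j\in F}s_j .$$

Adding general Cauchy noise with standard deviation $10\,RS(\mathbf I)/\varepsilon$ is $\varepsilon$-DP [8].

It is easier to work with

$$T^*(\mathbf I)=\max_{E\subsetneq[n]}T_E(\mathbf I)\ \ge 1 .$$

The sum defining $RS$ is at most $(1+\|\mathbf s\|_1)^{n-1}T^*$. Conversely, for $i\notin E$, taking $\mathbf s$ to be the indicator vector of $[n]-E-\{i\}$ makes the sum at least $T_E$. Hence

$$RS(\mathbf I)=\Theta(T^*(\mathbf I)). \tag{2}$$

**Definition 3.1 (Error ratios).** Let $\mathrm{Err}(\mathcal M,\mathbf I)=\big(\mathbb E(\mathcal M(\mathbf I)-|q(\mathbf I)|)^2\big)^{1/2}$. Let $\mathrm{Err}_{2/3}(\mathcal M,\mathbf I)$ be the least bound that the absolute error satisfies with probability at least $2/3$. Define

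$$\rho(\mathcal M)=\sup_{|\mathbf I|\le N}\frac{\mathrm{Err}(\mathcal M,\mathbf I)}{RS(\mathbf I)},\qquad \rho_{2/3}(\mathcal M)=\sup_{|\mathbf I|\le N}\frac{\mathrm{Err}_{2/3}(\mathcal M,\mathbf I)}{RS(\mathbf I)} .$$

Every $(O(1),c)$-neighborhood optimal mechanism in the sense of [9] has $\rho=O(c)$. To see this, compare it with the mechanism of [8] and use the smoothness of $RS$. Our lower bounds on $\rho$ therefore also bound the neighborhood optimality ratio.

### 3.4 Relational Mechanisms

A *table* is a finite set of rows. Each column is either a *key column*, holding attribute values, or a *numeric column*, holding numbers or finite lists of numbers. The input relations have only key columns. There are four operators.

1. *Select-join.* Given any number of tables, return the rows of their product that satisfy a condition. The condition may depend arbitrarily on the numeric entries and on which key entries are equal.
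2. *Group-by.* Given a table and a list of its columns, return one row per group. The row holds the grouping entries and any number of new numeric entries. Each new entry is an arbitrary function of the multiset of numeric parts of the group's rows.
3. *Union* of two tables with the same columns.
4. *Constant.* Return any specified table without key columns.

These operators express projection, difference, outer joins and numeric user-defined functions. A bag is stored with a column of multiplicities.

**Definition 3.2 (Relational mechanism).** A *relational mechanism* is a randomized procedure, with unlimited computing power, that applies operators one at a time and eventually outputs a number. It may read every table that has no key columns, and may choose its next operator accordingly. Its *table size* is the largest number of rows in any table, over all runs on instances with $|\mathbf I|\le N$.

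The mechanisms based on elastic and residual sensitivity are relational. A multi-way join is charged only for its output, so the model covers every join algorithm that materializes its result. Adaptivity covers recursive queries.

*Remark.* The model does not let query answers depend on an ordering, a hash, or a random sample of the keys. Some such restriction is necessary when numeric functions are free. With an order on the keys, linear-size tables could pack the entire instance into one number. Section 5.5 treats unrestricted algorithms.

## 4 ACCURACY AND RESIDUAL QUERIES

This section applies to all mechanisms, relational or not.

### 4.1 Copies and Insertions

Write $\mathbf I\sqcup\mathbf J$ for the union of two instances on disjoint sets of values, and $k\mathbf I$ for the union of $k$ disjoint copies of $\mathbf I$. Copying multiplies the count but leaves $T^*$ unchanged.

**Lemma 4.1.** *We have $|q(\mathbf I\sqcup\mathbf J)|=|q(\mathbf I)|+|q(\mathbf J)|$. If $T_E(\mathbf J)\le T_E(\mathbf I)$ for all $E\subsetneq[n]$, then $T_E(\mathbf I\sqcup\mathbf J)=T_E(\mathbf I)$ for all $E\subsetneq[n]$. In particular, $T^*(k\mathbf I)=T^*(\mathbf I)$.*

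*Proof.* If $q_E$ is connected, each of its results lies wholly in $\mathbf I$ or wholly in $\mathbf J$. Taking $E=[n]$ proves the first claim.

If $q_E$ is connected and $\emptyset\ne E\ne[n]$, its boundary is nonempty because $q$ is connected. A boundary value then selects one of the two instances, so $T_E(\mathbf I\sqcup\mathbf J)=\max\{T_E(\mathbf I),T_E(\mathbf J)\}$. For general $E$, the quantity $T_E$ is the product of its values on the connected components of $q_E$. ∎

**Lemma 4.2.** *Every instance $\mathbf I$ has an extension $\mathbf I^+$, with at most one new tuple per relation, such that $|q(\mathbf I^+)|\ge T^*(\mathbf I)$ and $T^*(\mathbf I^+)\le2^nT^*(\mathbf I)$.*

*Proof.* Choose $E\subsetneq[n]$ and a boundary value attaining $T^*(\mathbf I)$. Extend that value to all attributes of the atoms outside $E$, and insert its projection into each relation outside $E$. Every result of $q_E(\mathbf I)$ with this boundary value now extends to a result of $q$.

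For the second claim, fix $F\subsetneq[n]$ and a value of $\partial q_F$. Classify the matching results of $q_F(\mathbf I^+)$ by the set $F'\subseteq F$ of relations in which they use the new tuple. Within a class, every attribute of $\partial q_{F-F'}$ is fixed. The class therefore has at most $T_{F-F'}(\mathbf I)$ members, and there are at most $2^n$ classes. ∎

### 4.2 Reading $T^*$ from the Output

The next theorem shows that an accurate mechanism reveals $T^*$ through its upper tail, even when the true count is zero.

**Theorem 4.3.** *Let $\gamma=1/(2^{n+4}\varepsilon n)$, let $p\le N$ be sufficiently large, and put $k=\lceil2^{n+2}\gamma\ln p\rceil$. Suppose that $\mathcal M$ is $(\varepsilon,1/N)$-DP and*

$$\mathrm{Err}(\mathcal M,\mathbf J)\le\gamma\ln p\cdot T^*(\mathbf J)\quad\text{whenever }|\mathbf J|\le N. \tag{3}$$

*Let $q(\mathbf I)=\emptyset$, $k(|\mathbf I|+n)\le N$, and $v>0$. Then the probability that $\mathcal M(k\mathbf I)\ge kv/2$ is*

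*(a) at most $(T^*(\mathbf I)/v)^2$; and*

*(b) at least $1/(2\sqrt p)$ if $T^*(\mathbf I)\ge v$.*

*Proof.* Write $T=T^*(\mathbf I)$. By Lemma 4.1, the count on $k\mathbf I$ is zero and the RMS error is at most $kT/2$. Chebyshev's inequality gives (a).

By Lemmas 4.1 and 4.2, the count on $k\mathbf I^+$ is at least $kT$, while the RMS error is at most $2^n\gamma\ln p\cdot T\le kT/4$. Hence $\mathcal M(k\mathbf I^+)\ge kT/2$ with probability at least $3/4$.

The instance $k\mathbf I^+$ results from at most $nk$ insertions into $k\mathbf I$. For large $p$ we have $\varepsilon nk\le\frac14\ln p+\varepsilon n\le\frac12\ln p$. By (1), the probability in (b) is at least $\frac34p^{-1/2}-nk/N\ge\frac12p^{-1/2}$. ∎

## 5 LOWER BOUNDS

### 5.1 Hubs

Call two attributes *adjacent* if they occur in a common atom. For a set $U$ of attributes, let $E_U=\{i:\mathbf x_i\cap U\ne\emptyset\}$. No attribute of $U$ belongs to $\partial q_{E_U}$.

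**Definition 5.1 (Hub degree).** A *hub of degree $m$* consists of a nonempty set $U$ of attributes that is connected under adjacency, together with attributes $y_1,\dots,y_m\in\partial q_{E_U}$, no two of which occur in the same atom of $E_U$. The *hub degree* $\kappa(q)$ is the maximum of 1 and the degrees of all hubs.

**Example 5.2.** In the query of Section 1, $U=\{\mathtt{club}\}$ with $y_1=\mathtt{person}$ and $y_2=\mathtt{company}$ is a hub of degree 2. A path of binary relations has $\kappa=1$ with at most three atoms, and $\kappa=2$ with four or more. For $m\ge2$, the $\beta$-acyclic query $\bowtie_{i=1}^m\big(W_i(z,y_i)\bowtie R_i(y_i)\big)$ has $2m$ atoms and $\kappa=m$.

### 5.2 The Hard Instances

Fix a hub of degree $m\ge2$, a prime $p$, and an integer $r\ge1$. Let $\mathbb F=\mathbb F_p$, and let $\mathcal P$ be the set of polynomials over $\mathbb F$ of degree less than $r$. We use a filler value $*$ and the disjoint value sets

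$$Y_i=\{i\}\times\mathcal P\quad(i\in[m]),\qquad Z=\mathbb F\times\mathbb F^m\times\mathbb F^m .$$

Given nonempty *lists* $\mathcal L_1,\dots,\mathcal L_m\subseteq\mathcal P$ and a *target* $\lambda:\mathbb F\to\mathbb F$, define the instance $\mathbf G(\lambda)$ as follows. Relations outside $E_U$ are empty. A relation in $E_U$ contains every tuple such that:

- all its attributes in $U$ hold the same value $(\alpha,a,d)\in Z$, where $a_1+\dots+a_m=\lambda(\alpha)$;
- its attribute $y_i$, if it has one, holds a value $(i,f)$ with $f\in\mathcal L_i$ and $f(\alpha)=a_i$;
- all its other attributes hold $*$.

The component $d$ is unconstrained, so each value in $Z$ has $p^m$ interchangeable versions. We have $q(\mathbf G(\lambda))=\emptyset$ and

$$|\mathbf G(\lambda)|\le np^{2m}\max_i|\mathcal L_i|. \tag{4}$$

Define the *agreement*

$$\mathrm{agr}(\lambda)=\max_{f_i\in\mathcal L_i}\big|\{\alpha\in\mathbb F:f_1(\alpha)+\dots+f_m(\alpha)=\lambda(\alpha)\}\big| .$$

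**Lemma 5.3.** *On $\mathbf G(\lambda)$ we have $T_{E_U}=p^m\,\mathrm{agr}(\lambda)$, and $T_E=0$ for $E\not\subseteq E_U$. For $E\subsetneq E_U$ we have $T_E\le1$, with equality if $\mathrm{agr}(\lambda)\ge1$.*

*Proof.* Since $U$ is connected, a result of $q_{E_U}$ gives all attributes of $U$ the same value $(\alpha,a,d)$. Fixing the boundary fixes $f_1,\dots,f_m$. Then $a_i=f_i(\alpha)$, the point $\alpha$ must be a point of agreement, and $d$ is free. This proves the first claim. The second holds because $q_E$ contains an empty relation.

Let $E\subsetneq E_U$. Every $y_i$ occurring in $q_E$ is on its boundary. Take an attribute $u\in U$ of $q_E$, and follow a path in $U$ from $u$ to an attribute of an atom in $E_U-E$. Stop at the first attribute that occurs outside $E$. It is on the boundary of $q_E$ and is linked to $u$ through atoms of $E$, so it has the same value as $u$.

The boundary thus determines the whole result, and $T_E\le1$. If $\mathrm{agr}(\lambda)\ge1$, then $q_{E_U}$ has a result, and hence so does $q_E$. ∎

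### 5.3 Small Tables Cannot See the Target

**Lemma 5.4.** *Let all lists equal $\mathcal P$, let $\lambda,\lambda'$ be any targets, and let $\mathbf K$ be any instance on values outside $\{*\}\cup Z\cup\bigcup_iY_i$. Suppose that $\mathbf K\sqcup\mathbf G(\lambda)$ and $\mathbf K\sqcup\mathbf G(\lambda')$ have at most $N$ tuples. Then a relational mechanism with table size less than $p^{mr}$ has the same output distribution on both.*

*Proof.* The *footprint* of a row is the pair $(C,A)$, where $C$ is the set of $i$ such that the row contains a value of $Y_i$, and $A$ is the set of first components of its values in $Z$. Footprints are ordered by componentwise inclusion. A footprint is *small* if $|C|<m$ and $|A|\le r$.

A *shift* $\pi$ is specified by polynomials $u_i\in\mathcal P$ for $i\in[m]$, and vectors $b_\alpha,e_\alpha\in\mathbb F^m$ for $\alpha\in\mathbb F$. It permutes the domain by

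$$(i,f)\mapsto(i,f+u_i),\qquad(\alpha,a,d)\mapsto(\alpha,a+b_\alpha,d+e_\alpha),$$

and fixes all other values and all numeric entries. Shifts preserve footprints. The image of a row with footprint $(C,A)$ depends only on the parameters indexed by $C$ and $A$, and distinct choices of those parameters give distinct images.

For $\mu,\nu\in\{\lambda,\lambda'\}$, possibly equal, call $\pi$ *$(\mu,\nu)$-valid on $(C,A)$* if, for every $\alpha\in A$,

$$\sum_{i=1}^mb_{\alpha,i}=\nu(\alpha)-\mu(\alpha),\qquad b_{\alpha,i}=u_i(\alpha)\ \text{ for all }i\in C. \tag{5}$$

Validity passes to smaller footprints, and the inverse of a $(\mu,\nu)$-valid shift is $(\nu,\mu)$-valid.

*Extending a shift.* Suppose $\pi$ is valid on $(C,A)$, and $(C',A')\supseteq(C,A)$ is small. We can make $\pi$ valid on $(C',A')$ without changing the parameters indexed by $C$ and $A$.

For $i\in C'-C$, choose $u_i$ with $u_i(\alpha)=b_{\alpha,i}$ on $A$. Interpolation allows this because $|A|\le r$. For $\alpha\in A'-A$, set $b_{\alpha,i}=u_i(\alpha)$ for $i\in C'$. Since $|C'|<m$, a free coordinate remains with which to satisfy the sum in (5).

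*The invariant.* Run the mechanism on both instances with the same random choices. We prove by induction that the runs apply the same operators, and that the two versions $\mathcal T_\lambda,\mathcal T_{\lambda'}$ of each table satisfy:

(i) Every row has a small footprint.

(ii) If $w\in\mathcal T_\mu$ and $\pi$ is $(\mu,\nu)$-valid on the footprint of $w$, then $\pi w\in\mathcal T_\nu$.

A row without key columns has an empty footprint, on which the identity is valid. So (ii) implies that every readable table is the same in both runs. The runs then choose the same next operator, or the same output.

For input relations, (i) holds because each row has $|C|\le1$ and $|A|\le1$. Property (ii) follows from (5) and the definition of $\mathbf G$, as the rows of $\mathbf K$ are fixed. Unions and constants clearly satisfy both properties.

*Select-join.* A shift valid on an output row is valid on each constituent row. It also preserves equalities and numeric entries. This proves (ii), whatever the footprint of the output row.

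To prove (i), suppose an output row $w\in\mathcal T_\mu$ has a footprint $(C,A)$ that is not small. We count its images under $(\mu,\mu)$-valid shifts, all of which lie in $\mathcal T_\mu$.

- If $|A|>r$, take all $u_i$ and $b_\alpha$ to be zero and vary the $e_\alpha$. This gives $p^{m|A|}>p^{mr}$ rows.
- Otherwise $C=[m]$ and $|A|\le r$. There are $p^{mr-|A|}$ choices of $(u_1,\dots,u_m)$ whose sum vanishes on $A$. Set $b_{\alpha,i}=u_i(\alpha)$ and vary the $e_\alpha$. This gives $p^{mr-|A|+m|A|}\ge p^{mr}$ rows.

Both cases contradict the bound on the table size.

*Group-by.* Property (i) is inherited from the input table. For (ii), let $g$ be the grouping entries of a group in version $\mu$, and let $\pi$ be $(\mu,\nu)$-valid on the footprint of $g$.

For each small footprint $\varphi$ containing that of $g$, fix an extension $\pi_\varphi$ valid on $\varphi$, so that $\pi_\varphi g=\pi g$. Apply (ii) for the input table to $\pi_\varphi$ and to its inverse. It follows that $\pi_\varphi$ maps the rows of footprint $\varphi$ in group $g$ of version $\mu$ bijectively onto those in group $\pi g$ of version $\nu$.

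By (i), these bijections together cover both groups. They preserve numeric entries, so the two groups have equal aggregates. This proves (ii). ∎

### 5.4 Relational Mechanisms

**Theorem 5.5.** *Let $q$ be a connected self-join-free join with all relations private and $\kappa(q)\ge2$. Fix $\varepsilon,\eta>0$. For all sufficiently large $N$, every $(\varepsilon,1/N)$-DP relational mechanism $\mathcal M$ with table size at most $N^{\kappa(q)-\eta}$ satisfies:*

1. $\rho(\mathcal M)=\Omega(\log N)$;
2. $\rho_{2/3}(\mathcal M)=\Omega(\log\log N)$;
3. $\rho(\mathcal M)=N^{\Omega(1)}$, *if $\mathcal M$ is also $\varepsilon$-DP and unbiased.*

*Proof.* Put $m=\kappa(q)$. Choose a constant $r$ with $mr/(r+2m+1)>m-\eta$, and a prime $p$ with

$$\tfrac12N^{1/(r+2m+1)}\le p\le N^{1/(r+2m+1)} .$$

For large $N$, the table size is less than $p^{mr}$. Let all lists equal $\mathcal P$.

For $0\le s\le p$, let $\lambda_s$ be zero on $s$ points of $\mathbb F$ and equal to $\alpha^r$ elsewhere. Write $\mathbf G_s=\mathbf G(\lambda_s)$. A polynomial of degree less than $r$ agrees with $\alpha^r$ on at most $r$ points. Lemma 5.3 therefore gives

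$$p^m\max\{s,1\}\le T^*(\mathbf G_s)\le p^m(s+r). \tag{6}$$

The maximum in $T^*(\mathbf G_s)$ is attained only at $E_U$. In $\mathbf G_s^+$, each relation outside $E_U$ has exactly one tuple, so $|q(\mathbf G_s^+)|=T^*(\mathbf G_s)$.

Every instance below is a union of $O(\log^2p)$ pieces of the form $\mathbf G_s$ or $\mathbf G_s^+$, each on its own copy of the value sets. By (4), it has at most $N$ tuples. By Lemma 5.4, applied to one piece at a time, replacing pieces $\mathbf G_s$ by $\mathbf G_0$ does not change the output distribution. By (2), we may measure error against $T^*$.

*Part 1.* Suppose (3) holds, and apply Theorem 4.3 with $v=p^{m+1}$. The event $\mathcal M\ge kv/2$ has probability at least $1/(2\sqrt p)$ on $k\mathbf G_p$, and at most $(r/p)^2$ on $k\mathbf G_0$. These probabilities are equal, which is impossible for large $p$. So (3) fails, and $\rho(\mathcal M)=\Omega(\log p)=\Omega(\log N)$.

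*Part 2.* Let $h=\lfloor\log_8(p/r)\rfloor$ and $k=\lfloor\ln h/(2\varepsilon n)\rfloor$. Suppose that $\mathrm{Err}_{2/3}\le2^{-n-1}kT^*$ on every instance.

For $j\in[h]$, put $\mathbf H_j=\mathbf G_{8^jr}$ and $v_j=T^*(\mathbf H_j)$. By (6), $v_{j+1}>4v_j$, so the intervals $O_j=[kv_j/2,\,3kv_j/2]$ are disjoint. Define

$$\mathbf J=\bigsqcup_{i\in[h]}k\mathbf H_i,\qquad \mathbf J_j=k\mathbf H_j^+\sqcup\bigsqcup_{i\ne j}k\mathbf H_i,\qquad \mathbf J_j'=k\mathbf H_j^+\sqcup(h-1)k\,\mathbf G_0 .$$

The count on $\mathbf J_j'$ is $kv_j$. Lemma 5.3 and (6) give $T_E(\mathbf G_0)\le T_E(\mathbf H_j)\le T_E(\mathbf H_j^+)$ for all $E\subsetneq[n]$. Lemmas 4.1 and 4.2 then give $T^*(\mathbf J_j')\le2^nv_j$. Hence $\mathcal M(\mathbf J_j')\in O_j$ with probability at least $2/3$.

The same holds on $\mathbf J_j$, because the mechanism cannot distinguish it from $\mathbf J_j'$. This is where the table size matters: the accuracy guarantee alone would allow a much larger error on $\mathbf J_j$.

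Each $\mathbf J_j$ results from at most $nk$ insertions into $\mathbf J$. By (1),

$$1\ge\sum_{j=1}^h\Pr[\mathcal M(\mathbf J)\in O_j]\ge h\Big(\frac{2}{3\sqrt h}-\frac{nk}{N}\Big),$$

which is false for large $N$. Thus $\rho_{2/3}(\mathcal M)=\Omega(k)=\Omega(\log\log N)$.

*Part 3.* Using unbiasedness, pure privacy and Lemma 5.4, in that order,

$$p^{2m+2}\le\mathbb E\,\mathcal M(\mathbf G_p^+)^2\le e^{\varepsilon n}\,\mathbb E\,\mathcal M(\mathbf G_p)^2=e^{\varepsilon n}\,\mathrm{Err}(\mathcal M,\mathbf G_0)^2 .$$

Since $T^*(\mathbf G_0)\le rp^m$, the ratio is $\Omega(p)$. ∎

### 5.5 Unrestricted Mechanisms

We now allow any randomized algorithm that takes $N$ and the instance as input. We keep the construction, set the target to zero, and encode a clique problem in the lists. The encoding of cliques as vector sums is standard; see [1].

**Theorem 5.6.** *Let $\ell\ge3$ and $C\ge1$. Let $q$ be a connected self-join-free join with all relations private and $\kappa(q)\ge\binom\ell2$. Suppose that, for some constant $\varepsilon$, $q$ has an $(\varepsilon,1/N)$-DP mechanism with running time $O(N^C)$ and $\rho=o(\log N)$. Then $\ell$-cliques in $V$-vertex graphs can be detected with bounded error in randomized time $O(V^{2C+2})$.*

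*Proof.* Take a hub of degree $m=\binom\ell2$, and index the lists by pairs $\{i,j\}\subseteq[\ell]$. Let $D=\lceil(2m+1)C\rceil$ and choose a prime $p\in[V^{1/D},2V^{1/D}]$. Give the vertices distinct names in $\mathbb F^D$. We may assume that the graph has an edge.

For each $i\in[\ell]$, order the $\ell-1$ pairs containing $i$. Reserve a block of $D$ polynomial coefficients for every two consecutive pairs in this order. In total there are $r=\ell(\ell-2)D$ coefficients.

The list of $\{i,j\}$, where $i<j$, has one polynomial for each ordered edge $(v_i,v_j)$. In a block of $i$, this polynomial holds the name of $v_i$ if $\{i,j\}$ is the earlier pair of the block, and the negated name if it is the later pair. Blocks of $j$ are filled in the same way using $v_j$. All other coefficients are zero.

A choice of one polynomial per list sums to zero exactly when the chosen edges agree on every $v_i$, that is, when they form an $\ell$-clique. Let $\mathbf G$ be the instance with these lists and target zero. A nonzero polynomial in $\mathcal P$ has fewer than $r$ roots. By Lemma 5.3, $T^*(\mathbf G)=p^{m+1}$ if there is a clique, and $T^*(\mathbf G)\le rp^m$ otherwise.

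Set $N=p^{2m+1}V^2$ and take $k$ from Theorem 4.3. For large $V$, condition (3) holds because $\log N=\Theta(\log p)$, and (4) gives $k(|\mathbf G|+n)\le N$.

Run the mechanism $p$ times on $k\mathbf G$, and accept if some output is at least $kp^{m+1}/2$. By Theorem 4.3, a graph with a clique is accepted with probability at least $1-e^{-\sqrt p/2}$. Any other graph is accepted with probability at most $r^2/p$. The total time is $O(pN^C)=O(p^{D+1}V^{2C})=O(V^{2C+2})$. ∎

*Remark.* By Example 5.2, the hub degree is unbounded on acyclic joins. If one exponent $C$ served them all, one exponent would serve every clique size. This would place W[1] in non-uniform FPT.

## 6 MATCHING UPPER BOUNDS

### 6.1 At the Threshold

**Theorem 6.1.** *If $q$ is $\beta$-acyclic, then $RS(\mathbf I)$ can be computed with a constant number of operators, table size $O(N^{\kappa(q)})$, and time $\tilde O(N^{\kappa(q)})$. Hence an $\varepsilon$-DP relational mechanism with this table size has $\rho=O(1)$ and $\rho_{2/3}=O(1)$.*

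*Proof.* It suffices to compute each $T_E$. Fix a join tree of $q_E$, and split the non-boundary attributes of $q_E$ into connected components $U$. The sets $E_U$ are disjoint subtrees of the join tree. The attributes of $q_{E_U}$ outside $U$ lie in $\partial q_E$, so they are exactly $\partial q_{E_U}$.

For each $U$, we first count the results of $q_{E_U}$ grouped by its boundary. Each boundary attribute occupies a subtree of $E_U$. By Definition 5.1, at most $\kappa$ of these subtrees are pairwise disjoint. For subtrees of a tree, the maximum number of disjoint members equals the minimum number of nodes meeting all members. So a nonempty set $S\subseteq E_U$ of at most $\kappa$ atoms covers the boundary.

Root $E_U$ at an atom of $S$ and count bottom-up. Before joining a child's table to its parent, sum out all attributes except those shared with the parent and those of atoms in $S$. A row of any table is then determined by one tuple of the current atom and one tuple from each atom of $S$ below it. Since the root is in $S$, there are at most $N^\kappa$ rows. A final group-by gives the required counts.

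Now contract each $E_U$ to one node carrying its table of counts. The result is a join tree over $\partial q_E$, and $T_E$ is the largest product of counts over its join results. One bottom-up pass with maximum and product computes this in time near-linear in the table sizes [17, 30]. ∎

### 6.2 Below the Threshold

Let $q$ be acyclic, and let $M=N^n$, which bounds the join size. View a join result $\omega$ as a set of $n$ tuples. For weights $y$ on the tuples, write $y(\omega)=\sum_{t\in\omega}y_t$. Following [5, 14], consider the count that remains after fractionally deleting $b$ tuples:

$$g_{\mathbf I}(b)=\min\Big\{\sum_{\omega\in q(\mathbf I)}(1-y(\omega))^+\ :\ y\ge0,\ \|y\|_1\le b\Big\}.$$

**Lemma 6.2.** *For all integers $b\ge0$ and all neighbors $\mathbf I,\mathbf I'$:*

*(a) $|q(\mathbf I)|-bT^*(\mathbf I)\le g_{\mathbf I}(b)\le|q(\mathbf I)|$, and $g_{\mathbf I}(b)=0$ for $b\ge N$;*

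*(b) $g_{\mathbf I'}(b+1)\le g_{\mathbf I}(b)$;*

*(c) $g_{\mathbf I}(b+1)\le(g_{\mathbf I}(b)-1)^+$.*

*Proof.* For (a), each tuple lies in at most $T^*$ results, and budget $N$ deletes every tuple. For (b), keep the weights on common tuples and give weight 1 to the new tuple, if any. For (c), while some result has $y(\omega)<1$, raising the weight of one of its tuples lowers the objective at rate at least 1. ∎

The program defining $g$ has a term for every join result. We approximate it without listing the results and without breaking ties between keys.

**Lemma 6.3.** *For acyclic $q$, a deterministic sequence of operators with table size $O(N)$ computes a number $\tilde g_{\mathbf I}(b)$ satisfying*

$$g_{\mathbf I}(b+2)\le\tilde g_{\mathbf I}(b)\le g_{\mathbf I}(b).$$

*The time is $O(N(b+\log N)^c)$ for an absolute constant $c$.*

*Proof.* If some relation is empty, return 0. Otherwise set

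$$\Lambda=\lceil\ln2M\rceil,\quad K=2b+2,\quad\theta=1-1/K,\quad B=K^2\Lambda,\quad B'=B+K\Lambda,\quad s=(b+1)B .$$

*Smoothing.* Define $\phi(0)=1$ and $\phi(z+1)=\phi(z)-\sigma(z)$ on the nonnegative integers, where $\sigma(z)=\theta^{(z-B+K)^+}/B$. Interpolate linearly. Then $\phi$ is convex and decreasing, and $\sigma(z)\ge\theta\sigma(z-1)$.

For integers $z\ge B-K$ we have $\phi(z)=(K/B)\theta^{z-B+K}$. In particular, $\phi>0$ and $\phi(B')\le1/(2M)$. Using $\sigma\le1/B$ and convexity,

$$(1-z/B)^+\le\phi(z)\le(1-z/B')^++\frac1{2M}. \tag{7}$$

Let $\Psi(x)=\sum_\omega\phi(x(\omega))$. Let $x^*$ be $B'$ times an optimal solution for $g_{\mathbf I}(b)$. Then $\Psi(x^*)\le g_{\mathbf I}(b)+\frac12$. Also $\|x^*\|_1\le B'b\le\theta s$, because $(K+1)b\le(K-1)(b+1)$.

*Local search.* Maintain $s$ tokens. Token $j$ is described by a nonempty subset $S_j$ of one relation, initially the whole first relation. Think of it as placed on an independent uniform tuple $t_j\in S_j$, and let $x_t$ count the tokens on $t$. We never sample these positions; we only compute expectations.

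Write $\bar\Psi=\mathbb E\Psi(x)$. Since $\|x/B\|_1=b+1$, inequality (7) gives $\bar\Psi\ge g_{\mathbf I}(b+1)$. Define

$$G_t(x)=\sum_{\omega\ni t}\sigma(x(\omega)),\qquad G=\max_t\mathbb E\,G_t(x).$$

Let $\Delta_j$ be the increase in $\bar\Psi$ when token $j$ is removed, and let $\Delta=\min_j\Delta_j$.

In each round, replace the first token attaining $\Delta$. Its new set consists of all tuples attaining $G$ in the first relation that contains such a tuple. Removing a token can only increase each $G_t$, so the round lowers $\bar\Psi$ by at least $G-\Delta$.

Since $\sigma(z)\ge\theta\sigma(z-1)$, we have $\mathbb E\,G_{t_j}(x)\ge\theta\Delta_j$. Summing over $j$ gives $\mathbb E\sum_tx_tG_t(x)\ge\theta s\Delta$. By convexity,

$$\bar\Psi-\Psi(x^*)\le\mathbb E\sum_t(x_t^*-x_t)G_t(x)\le\theta s(G-\Delta).$$

The gap $\bar\Psi-\Psi(x^*)$ after a round is therefore at most $1-1/(\theta s)$ times the gap before it. Initially the gap is at most $M$, so after $s\Lambda$ rounds it is at most $\frac12$. At that point $g_{\mathbf I}(b+1)\le\bar\Psi\le g_{\mathbf I}(b)+1$. By Lemma 6.2(c), we may return $\tilde g_{\mathbf I}(b)=(\bar\Psi-1)^+$.

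*Implementation.* Annotate each tuple $t$ with the polynomial

$$P_t(\xi)=\prod_{j:\,t\in S_j}\Big(1+\frac{\xi-1}{|S_j|}\Big).$$

A join result meets each $S_j$ at most once, so $\prod_{t\in\omega}P_t(\xi)=\mathbb E\,\xi^{x(\omega)}$. Sum-product passes over a join tree [17, 30] compute $\sum_{\omega\ni t}\mathbb E\,\xi^{x(\omega)}$ for all $t$. They use tables of $O(N)$ rows and $O(N)$ polynomial operations.

Replacing $\xi^z$ by $\sigma(z)$ gives $\mathbb E\,G_t$. Replacing it by $\phi(z)$ and summing over one relation gives $\bar\Psi$. Repeating this without token $j$ gives $\Delta_j$. The polynomials have degree at most $s$, and all numbers are rationals with $O(s\log(NK))$ bits. The time bound follows. ∎

**Theorem 6.4.** *Every acyclic $q$ has $\varepsilon$-DP relational mechanisms with table size $O(N)$ achieving, respectively:*

1. *$\rho=O(\log N)$, in time $\tilde O(N)$;*
2. *$\rho_{2/3}=O(\log\log N)$, in polynomial time with an exponent independent of $q$.*

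*As usual, the running times assume exact sampling of the noise.*

*Proof.* Write $Q=|q(\mathbf I)|$ and $T=T^*(\mathbf I)$. Lemmas 6.2 and 6.3 give, for neighbors $\mathbf I,\mathbf I'$,

$$Q-(b+2)T\le\tilde g_{\mathbf I}(b)\le Q,\qquad\tilde g_{\mathbf I'}(b+3)\le\tilde g_{\mathbf I}(b). \tag{8}$$

*Part 1.* Let $L=\lceil18\varepsilon^{-1}\ln(M+1)\rceil$. For an integer $v$, let $\mathrm{rk}(v)$ be the number of $b\in\{0,\dots,2L-1\}$ with $\tilde g_{\mathbf I}(b)\ge v$. Define the score

$$u(v)=\min\{\mathrm{rk}(v),\ 2L-\mathrm{rk}(v+1)\}.$$

By (8), the score changes by at most 3 between neighbors. Output $v\in\{0,\dots,M\}$ with probability proportional to $e^{\varepsilon u(v)/6}$. This is the exponential mechanism, which is $\varepsilon$-DP [12]. The score is constant on each of $O(L)$ intervals, so the total time is $\tilde O(N)$.

The largest $v$ with $\mathrm{rk}(v)\ge L$ has score at least $L$. Hence an output of score zero occurs with probability at most $(M+1)e^{-\varepsilon L/6}\le M^{-2}$, and its error is at most $M$. By (8), every output with positive score lies between $Q-(2L+1)T-1$ and $Q$. The RMS error is thus at most $(2L+1)T+2=O(T\log N)$.

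*Part 2.* Define

$$F_j=\min_{b\in\mathbb N}\big(\tilde g_{\mathbf I}(b)+2^jb\big),\qquad D_j=(F_j-F_{j-1})/2^j .$$

Only $b\le N$ matters in the minimum, which gives the time bound. By (8), $F_j$ changes by at most $3\cdot2^j$ between neighbors, and $D_j$ changes by at most 5. We need two further facts.

- If $2^{j-1}\ge T$, then $F_j$ and $F_{j-1}$ lie in $[Q-2T,Q]$, so $D_j\le1$.
- If $b$ attains $F_j$, then $F_{j-1}\le F_j-2^{j-1}b$, so $b\le2D_j$. Hence $Q-(2D_j+2)T\le F_j\le Q$.

Let $h=\lceil\log_2M\rceil+1$. Run the sparse vector technique [12, Section 3.6] on $D_1,\dots,D_h$ with budget $\varepsilon/2$. It adds Laplace noise of scale $O(1/\varepsilon)$ to a threshold and to each $D_j$, and reports the first $j$ whose noisy value is at most the noisy threshold.

Choose $\Gamma=O(\log h)$ so that, with probability at least $0.9$, all these noise variables have magnitude at most $\Gamma/2$. Use the threshold $\Gamma+1$. Release $F_j$ plus Laplace noise of scale $6\cdot2^j/\varepsilon$, or release 0 if no index is reported. By composition, the mechanism is $\varepsilon$-DP.

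On the event above, the first fact shows that an index with $2^j\le4T$ is reported. That index has $D_j\le2\Gamma+1$. By the second fact, the error is $O(\Gamma T)=O(T\log\log N)$ with probability at least $2/3$. ∎

*Remark.* The polylogarithmic factor in Part 1 is large. These mechanisms are intended to establish tightness, and we make no claim about their practical speed.

Theorems 5.5, 6.1 and 6.4 together give the table in Section 1.2.

**Corollary 6.5.** *Let $q$ be a connected, self-join-free, $\beta$-acyclic join with all relations private. Fix $\varepsilon>0$ and $a\ge1$, and consider $\varepsilon$-DP relational mechanisms with table size $O(N^a)$. If $a<\kappa(q)$, the best possible $\rho$ is $\Theta(\log N)$ and the best possible $\rho_{2/3}$ is $\Theta(\log\log N)$. If $a\ge\kappa(q)$, both are $O(1)$.*

## 7 FUTURE WORK

Three questions remain. First, Theorem 5.5 applies to cyclic joins too, but we have matched its exponent only on $\beta$-acyclic ones. Second, the exact exponent is unknown for mechanisms that hash or sample keys, or use fast matrix multiplication. For them, Theorem 5.6 shows only that the exponent is unbounded, conditionally and for RMS error. Finally, our hard instances use many-to-many private relations. Key constraints and public relations can make residual queries cheaper, and the threshold should be determined in their presence.
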